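# HOW MUCH MEASUREMENT ERROR MAKES THE DIRICHLET POSTERIOR CONSISTENT UNDER A KNOWN COMPETING RISK?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lifetimes have survival function $(1-F_0)(1-G)$, with $F_0$ known and a Dirichlet prior on $G$. When continuous lifetimes are observed exactly, the Bayes estimator of $1-G$ is known to tend to one. We ask how much measurement error removes this inconsistency. The $n$ lifetimes are read, up to a fixed end of study, with additive errors of known law and scale $h_n\to0$. The two hazard rates and the density of the Dirichlet parameter are assumed continuous and positive. The error is assumed to have a Pólya frequency density, such as the normal, Laplace, logistic or exponential.

We prove that the posterior is consistent before the end of study if and only if $nh_n/\log n\to\infty$. When $nh_n/\log n\to c<\infty$ we find its limit. The limiting hazard rate is zero wherever an explicit inequality holds, and lies strictly between zero and the true rate elsewhere. Where it is positive, the atoms of a posterior draw form, locally, a lattice with equal weights.

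*Key words and phrases:* Competing risks, Dirichlet process prior, posterior consistency, measurement error, Pólya frequency density.

## 1 Introduction

A unit fails at the smaller of two independent times. One has a known distribution $F_0$, the other has an unknown distribution $G$, and the cause of failure is not recorded. Writing $\bar G=1-G$, the lifetime has survival function $\bar F_0\bar G$. Shyamalkumar (1996) put a Dirichlet prior on $G$. He showed that the Bayes estimator is consistent for lifetimes on the positive integers, but that for continuous lifetimes the estimator of $\bar G$ tends to one. His heuristic explanation was that a discrete $G$ would produce ties, and none are seen.

Both his proof and his explanation use the fact that the lifetimes are recorded exactly. An additive error of any scale $h>0$ destroys ties and makes the model dominated, which is the setting of the consistency theorem of Schwartz (1965). So one may suspect that the inconsistency is an artifact of infinite precision. How large must the error be for it to disappear?

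We answer this for a finite period of study, continuous positive hazard rates, and errors with a known Pólya frequency density and scale $h\to0$. There are three regimes.

- If $nh/\log n\to0$, the Bayes estimator of $\bar G$ still tends to one.
- If $nh/\log n\to\infty$, the posterior is consistent.
- If $nh/\log n\to c\in(0,\infty)$, the posterior converges to a wrong distribution, whose hazard rate at each age is found by maximizing an explicit function of two real variables. This rate is zero until $c$ passes an explicit threshold that depends on the age. Above the threshold it is positive but too small, and the atoms of a posterior draw are locally equally spaced and equally weighted.

In particular, a statistician with exact data can make this posterior consistent by adding noise to them. The difficulty lies with the prior, since the empirical survival function of the readings, divided by $\bar F_0$, is consistent whenever $h\to0$.

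For exact data, Rojo and Samaniego (1991, 1993) showed that maximum likelihood also fails, and gave a consistent estimator. Other inconsistent Dirichlet posteriors appear in Diaconis and Freedman (1986), Pruitt (1992) and Ghosh, Hjort, Messan and Ramamoorthi (2006). Linero (2026) finds three regimes for exact data without a competing risk, according to the tail of a hyperprior on the total mass.

For Dirichlet mixtures with shrinking bandwidth, prior mass arguments such as those of Ghosal and van der Vaart (2007) give sufficient conditions for consistency. Our second regime is in their spirit. The necessity of the condition and the limit at the boundary require the exact balance between fit and number of atoms. Ma, Wu and Yang (2024) determine, up to constant factors, the number of atoms needed to approximate normal mixtures, but here the constants determine the answer. For a fixed kernel, Ascolani (2026) studies the number of components in a posterior draw, and Rajkowski (2019) shows that the modal partition of uniform data tends to a partition into equal intervals. We know of no earlier work on the transition studied here.

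The second section fixes the model. The third solves an extremal problem on the arrangement of atoms, with tools from optimal quadrature and energy minimization that are credited there. The fourth bounds the numerator and denominator of the posterior. The fifth proves the main result, Theorem 5.1, and discusses it.

## 2 Pre-requisites

### 2.1 The Model

Let $X\sim G$, $Y\sim F_0$ and $\varepsilon$ be independent, where $\varepsilon$ has density $K$. We observe $n$ independent copies $W_1,\dots,W_n$ of
$$W=\big((X\wedge Y)+h\varepsilon\big)\wedge\tau .$$
Here $\tau\in(0,\infty)$ is fixed, $h=h_n>0$ tends to zero, and $F_0,K,h,\tau$ are known. The prior $\Pi$ on $G$ is the Dirichlet process with parameter $\alpha$, the posterior is $\Pi_n$, and the true distribution is $G_0$. The following are standing assumptions.

- $F_0$ and $G_0$ have continuous, strictly positive hazard rates $\lambda$ and $\gamma$ on $[0,\infty)$.
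- $\alpha$ has finite mass $M$ and a continuous, strictly positive density on $[0,\infty)$.
- $K$ is a Pólya frequency density, as defined below.

Write $f_0=\lambda\bar F_0$, $\bar H_0=\bar F_0\bar G_0$, $p_0=(\lambda+\gamma)\bar H_0$ and $K_h=h^{-1}K(\cdot/h)$. The law $P_G$ of $W$ consists of a mass at $\tau$ and, below $\tau$, the density
$$q_G=K_h*(f_0\bar G\,dx+\bar F_0\,dG).$$
Put $P_0=P_{G_0}$, and let $L_n(G)$ be the likelihood ratio of $G$ to $G_0$. We call the posterior *consistent* if $\Pi_n(|G(t)-G_0(t)|>\eta)\to0$ in probability for all $t<\tau$ and $\eta>0$.

We use the representation of Ferguson (1973). A draw from $\Pi$ is a gamma random measure divided by its total mass, and is independent of that total. The jumps of the gamma measure form a Poisson process with intensity $My^{-1}e^{-y}dy$. In particular $\Pi$ is carried by discrete distributions.

### 2.2 Pólya Frequency Densities

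By Schoenberg (1951), the Pólya frequency densities are the densities of the variables
$$b+\sigma\mathcal N+\sum_j a_j(E_j-1),\qquad 0<\sigma^2+\sum_j a_j^2<\infty, \tag{1}$$
where $\mathcal N$ is standard normal, the $E_j$ are standard exponential, and all are independent. We take this as the definition. The class includes the normal, Laplace, logistic, Gumbel and exponential densities.

It is closed under reflection, dilation and convolution. Its members are log-concave, hence bounded, unimodal and of bounded variation. Their Fourier transforms have no real zeros.

For $\rho>0$ define the 1-periodic function
$$\Theta_\rho(x)=\frac1\rho\sum_{j\in\mathbb Z}K\Big(\frac{x+j}{\rho}\Big).$$
It is bounded and has mean one. It is not constant, since none of its Fourier coefficients vanishes. It depends continuously on $\rho$ in $L^1[0,1]$, and tends uniformly to one as $\rho\to\infty$.

### 2.3 Stationary Random Measures

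Locally finite measures on $\mathbb R$ carry the vague topology. A stationary random measure $\zeta$ has *type* $(\rho,m)$ if the expected number of its support points in $(0,1)$ is $\rho$ and $E\zeta(0,1)=m$. If either number is zero, then $\zeta=0$ and both are. Put
$$y(\zeta)=\int K(-x)\,\zeta(dx),$$
so that $Ey(\zeta)=m$.

For $\rho,m\in(0,\infty)$, let $\mathcal L(\rho,m)$ be the law of the lattice
$$\frac m\rho\sum_{j\in\mathbb Z}\delta_{(j+U)/\rho},$$
with $U$ uniform on $[0,1]$. It has type $(\rho,m)$, and under it $y(\zeta)$ is distributed as $m\Theta_\rho(U)$. Let $\mathcal L(0,0)$ be the law of the zero measure.

## 3 The Optimal Arrangement of Atoms

### 3.1 Periodic Case

The two lemmas below are variants of classical results. See Mairhuber, Schoenberg and Williamson (1959) for the first. The second, and its proof by counting zeros, follow the work on optimality of the rectangle rule in Zhensykbaev (1981) and Nguyen Thi Thieu Hoa (1987). We prove the forms that we need.

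We work on a circle. For a continuous function $f$, let $\mathrm{sc}(f)$ be its number of cyclic sign changes. If $\sigma$ is a finite signed sum of atoms plus a multiple of Lebesgue measure, let $\mathrm{sc}(\sigma)$ be the number of sign changes after convolution with a sufficiently narrow triangular density. For an analytic $f\not\equiv0$, let $\mathrm z_k(f)$ count its zeros, with multiplicities capped at $k$.

Let $e_a$ be the density of $aE_1$ and $\phi_\delta$ that of $\delta\mathcal N$. Put $K^\delta=K*\phi_\delta*e_\delta*e_\delta*e_\delta$.

**Lemma 3.1** *Let $\sigma\ne0$ be a continuous function or a measure of the above kind. Then $K^\delta*\sigma$ is analytic, is not identically zero, and*
$$\mathrm{sc}(K^\delta*\sigma)\le \mathrm z_3(K^\delta*\sigma)\le\mathrm{sc}(\sigma).$$
*The same holds for the reflection of $K^\delta$.*

PROOF. If $f$ is continuous and $g=e_a*f$, then $(e^{x/a}g)'=a^{-1}e^{x/a}f$. The mean value theorem gives $\mathrm{sc}(g)\le\mathrm{sc}(f)$. Every law (1) is a weak limit of translates of finite convolutions of densities $e_a$, and pointwise limits cannot create sign changes. After smoothing $\sigma$ by a triangular density if necessary, and letting its width tend to zero, we obtain $\mathrm{sc}(K*\phi_\delta*\sigma)\le\mathrm{sc}(\sigma)$. This convolution is analytic, and its Fourier coefficients show that it is nonzero.

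Now let $f\not\equiv0$ be analytic and $g=e_a*f$. Strictly between consecutive zeros of $g$, the function $f$ changes sign. At a zero of $g$ of order $j$, it vanishes to order $j-1$. Hence $\mathrm z_1(g)\le\mathrm{sc}(f)$ and $\mathrm z_{k+1}(g)\le\mathrm z_k(f)$. Apply this to the three exponential factors in turn. □

**Lemma 3.2** *Let $v$ be concave and Lipschitz on $[0,\infty)$. Among positive measures $\nu$ on a circle with given total mass and at most $N$ support points, $\int v(K*\nu)$ is maximized by $N$ equal, equally spaced atoms.*

PROOF. Since $K^\delta\to K$ in $L^1$, we may replace $K$ by $K^\delta$. The functions $K*\nu$ are uniformly bounded, so we may also assume that $v$ is smooth with $v''<0$. By compactness there is a maximizer $\nu$. Let its distinct atoms be $x_1,\dots,x_k$ in cyclic order, and put $f=K*\nu$.

Let $\check K$ be the reflection of $K$. Varying the weights and locations gives a constant $\kappa$ such that
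$$\psi=\check K*(v'(f)-\kappa)$$
satisfies $\psi(x_j)=\psi'(x_j)=0$ for every $j$. As $\kappa$ is an average of $v'(f)$, it equals $v'(y_0)$ for some $y_0$. Thus $v'(f)-\kappa$ has the sign of $K*(y_0\,dx-\nu)$. Two applications of Lemma 3.1 give $\mathrm z_3(\psi)\le2k$. So the $x_j$ are the only zeros of $\psi$, each is exactly double, and $\psi$ has constant sign.

If $\psi\le0$, concavity would make $\nu$ optimal among all positive measures of the same mass. But $f$ is not constant, so the uniform measure is strictly better by Jensen's inequality. Hence $\psi>0$ off the atoms. It follows that $k=N$, since otherwise moving a little mass to a new atom would increase the integral.

Assume $N\ge2$, and let $d$ be the smallest gap between consecutive atoms. Let $\tilde\nu,\tilde f,\tilde\psi$ be the rotations of $\nu,f,\psi$ by $d$. Then $x_j<x_j+d\le x_{j+1}$, and $\nu$ and $\tilde\nu$ share $q\ge1$ support points. Suppose that $\tilde\nu\ne\nu$, and put
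$$\chi=\psi-\tilde\psi=\check K*\big(v'(f)-v'(\tilde f)\big).$$
By Lemma 3.1,
$$\mathrm z_3(\chi)\le\mathrm{sc}(f-\tilde f)\le\mathrm{sc}(\nu-\tilde\nu)\le 2N-1. \tag{2}$$

On the other hand, $\chi$ vanishes at least doubly at each shared point. It is negative at the other atoms of $\nu$ and positive at the other atoms of $\tilde\nu$. If $q=N$, then $\mathrm z_3(\chi)\ge2N$. If $q<N$, the $2N-2q$ unshared atoms belong alternately to $\nu$ and $\tilde\nu$. An arc between two consecutive ones therefore contains a zero of odd order. If it contains $j$ shared points, it contributes at least $2j+1$ to $\mathrm z_3(\chi)$. Again $\mathrm z_3(\chi)\ge 2N$.

This contradicts (2). So $\nu$ is invariant under rotation by its smallest gap, which proves the lemma. □

### 3.2 Stationary Case

The number of atoms of a posterior draw will tend to infinity. We therefore need an inequality on the whole line, together with its case of equality. The next lemma uses the linear programming method and the interpolation nodes of Cohn and Kumar (2007), here with variable weights.

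**Lemma 3.3** *Let $\zeta$ have type $(\rho,m)\in(0,\infty)^2$. If $Ey(\zeta)^2\le m^2\int_0^1\Theta_\rho^2$, then $\zeta\sim\mathcal L(\rho,m)$.*

PROOF. Rescaling $\zeta$ and $K$, assume that $\rho=m=1$. Let
$$\Gamma(A)=E\int_{[0,1)}\zeta(x+A)\,\zeta(dx),\qquad k=K*\check K .$$
Then $Ey(\zeta)^2=\int k\,d\Gamma$ and $\int_0^1\Theta_1^2=\sum_{j\in\mathbb Z} k(j)$. By (1), $k$ is a normal scale mixture with variance $2\sigma^2+2\sum a_j^2E_j$. It is also continuous, so $k(x)=\int e^{-ax^2}\pi(da)$ for a finite measure $\pi\neq0$ on $(0,\infty)$. As $k>0$, we have $E\zeta[0,1)^2<\infty$. The Cauchy–Schwarz inequality then gives $\sup_x\Gamma[x,x+1]<\infty$.

Let $(r_1,r_2,\dots)=(1,1,4,4,9,9,\dots)$ and
$$Q_j(x)=\prod_{i>j}\Big(1-\frac{x^2}{r_i}\Big),\qquad\text{so that}\qquad Q_0(x)=\Big(\frac{\sin\pi x}{\pi x}\Big)^2 .$$
The product $\prod_{i>l}(1-x^2/i^2)$ is the Fourier transform, with kernel $e^{2\pi ix\omega}$, of the probability density proportional to $\cos^{2l}(\pi\omega)$ on $[-\frac12,\frac12]$. Each $Q_j$ is a product of two such functions. It is thus the Fourier transform of a probability density on $[-1,1]$, and $|Q_j|\le1$.

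Let $D(s)$ be the death process that moves from $i$ to $i-1$ at rate $r_i$ and is absorbed at $0$ at time $T_0$. Since $r_i(Q_{i-1}-Q_i)=-x^2Q_i$, the process $e^{x^2(s\wedge T_0)}Q_{D(s)}(x)$ is a martingale. As $\sum1/r_i<\infty$, we may let the initial state tend to infinity. Bounded convergence gives
$$e^{-ax^2}=\sum_{j\ge1}P(D(a)=j)\,Q_j(x)+Q_0(x)\,E\big[e^{-x^2(a-T_0)};\,T_0\le a\big].$$
Here $T_0$ has the law of $\sum E_i/r_i$, so $P(T_0\le a)>0$. Integrating over $a$, we get
$$k=g+Q_0R,$$
where $R$ is bounded and strictly positive and $g$ is a combination of the $Q_j$ with nonnegative summable coefficients.

Since $|g|\le k+Q_0R$, the function $g$ is integrable for Lebesgue measure and for $\Gamma$, and summable over $\mathbb Z$. Its Fourier transform is continuous, nonnegative and zero outside $(-1,1)$. Poisson summation therefore gives
$$\sum_{j\in\mathbb Z}k(j)=\int g\,dx+R(0).$$
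Apply the positive definiteness of $g$ to the restriction of $\zeta-dx$ to $[0,L]$, and take expectations. This gives $\int g(x)(1-|x|/L)_+(\Gamma(dx)-dx)\ge0$, and so $\int g\,d\Gamma\ge\int g\,dx$. Hence
$$0\ge\int k\,d\Gamma-\sum_jk(j)\ge R(0)\big(\Gamma\{0\}-1\big)+\int_{x\ne0}Q_0R\,d\Gamma .$$

Because $\rho=m=1$, we have $\Gamma\{0\}-1=E\sum(\zeta\{x\}-1)^2$, the sum being over the atoms in $[0,1)$. Both terms on the right must therefore vanish. So almost surely all atoms have mass one and lie at integer distances from each other. Each interval $[j,j+1)$ then contains at most one atom, and hence exactly one, since the mean number is one. Stationarity makes the shift uniform. □

**Theorem 3.1** *Let $\zeta$ have type $(\rho,m)\in(0,\infty)^2$, and let $v$ be nondecreasing, concave and Lipschitz on $[0,\infty)$. Then*
$$Ev(y(\zeta))\le\int_0^1v(m\Theta_\rho(x))\,dx. \tag{3}$$
*If $v$ is $C^2$ with $v'>0>v''$, equality holds only when $\zeta\sim\mathcal L(\rho,m)$.*

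PROOF. Fix $L$, and let $\zeta_1,\zeta_2,\dots$ be independent copies of the restriction of $\zeta$ to $[0,L)$. Place the first $k$ on consecutive arcs of a circle of length $kL$. Let $\rho_k$ and $m_k$ be the resulting number of atoms and mass per unit length. Monotonicity of $v$ and Lemma 3.2 give
$$\frac1{kL}\sum_{i\le k}\int_0^Lv(K*\zeta_i)\le\int_0^1v(m_k\Theta_{\rho_k}).$$
By the strong law, $L^{-1}E\int_0^Lv(K*\zeta_1)$ is at most the right side of (3). It differs from the left side by at most $\mathrm{Lip}(v)\,m\,E(1\wedge|\varepsilon|/L)$. Letting $L\to\infty$ proves (3).

Suppose that equality holds and $v'>0>v''$. For $\chi\in C_c^2(0,\infty)$ and small $\delta$, inequality (3) applies to both $v+\delta\chi$ and $v-\delta\chi$. Hence $E\chi(y(\zeta))=\int_0^1\chi(m\Theta_\rho)$. So $y(\zeta)$ has the law of $m\Theta_\rho(U)$, and Lemma 3.3 applies. □

### 3.3 The Limiting Hazard Rate

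For $t\in[0,\tau]$ and $0<c<\infty$ define
$$v_t(y)=(\lambda(t)+\gamma(t))\log\Big(1+\frac{y}{\lambda(t)}\Big),\qquad I(t)=\sup_{w>0}\Big\{\int_{\mathbb R} v_t(wK(x))\,dx-w\Big\},$$
and, for $\rho,m\ge0$,
$$\Psi_t(\rho,m)=\int_0^1v_t(m\Theta_\rho(x))\,dx-m-\frac{\rho}{c\bar H_0(t)}. \tag{4}$$
The integral in (4) is read as zero when $\rho=0$.

The function $v_t(y)-y$ has its unique maximum at $y=\gamma(t)$. Also $w^{-1}\int v_t(wK)$ tends to $1+\gamma(t)/\lambda(t)$ as $w\to0$ and to zero as $w\to\infty$. Thus $0<I(t)<\infty$.

**Theorem 3.2** *Let $0<c<\infty$.*

1. *$\Psi_t$ attains its maximum $\Phi(t)$ at a unique point $(\rho^*(t),\gamma^*(t))$, which is continuous in $t$.*
2. *For every $\zeta$ of finite type $(\rho,m)$,*
$$Ev_t(y(\zeta))-m-\frac{\rho}{c\bar H_0(t)}\le\Phi(t),$$
*with equality only if $\zeta\sim\mathcal L(\rho^*(t),\gamma^*(t))$.*
3. *If $c\bar H_0(t)I(t)\le1$, then $\rho^*(t)=\gamma^*(t)=0$. Otherwise $\rho^*(t)>0$ and $0<\gamma^*(t)<\gamma(t)$.*
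4. *$\gamma^*(t)\to\gamma(t)$ as $c\to\infty$.*

PROOF. Since $v_t$ is increasing and subadditive, for $\rho,w>0$ we have
$$\rho\int_{-1/(2\rho)}^{1/(2\rho)}v_t(wK)\le\int_0^1v_t(\rho w\,\Theta_\rho)\le\rho\int_{\mathbb R}v_t(wK). \tag{5}$$
With $w=m/\rho$, the upper bound tends to zero as $\rho\to0$, uniformly in $t$ and in bounded $m$. So $\Psi_t(\rho,m)$ is jointly continuous. By Jensen's inequality it is at most $v_t(m)-m-\rho/(c\bar H_0(t))$. Thus maximizers exist and lie in a fixed compact set. A maximizer with $\rho m=0$ must be the origin.

Suppose there were two maximizers. The equal mixture of their lattice laws has their midpoint as its type, and gives the value $\Phi(t)$ to the expression in part 2. It therefore gives equality in (3) without being a lattice law, contrary to Theorem 3.1. This proves uniqueness, and continuity follows by compactness. Part 2 now follows from Theorem 3.1.

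By (5), letting $\rho\to0$ in the lower bound, $\Phi(t)>0$ exactly when $c\bar H_0(t)I(t)>1$. If $\Phi(t)=0$, the unique maximizer is the origin. Otherwise it is interior. Differentiating in $m$ and using the strict Jensen inequality then gives
$$1=\int_0^1\frac{(\lambda+\gamma)\Theta_{\rho^*}}{\lambda+\gamma^*\Theta_{\rho^*}}<\frac{\lambda+\gamma}{\lambda+\gamma^*},$$
so $\gamma^*<\gamma$. This proves part 3.

Finally $\Phi\le v_t(\gamma^*)-\gamma^*\le v_t(\gamma)-\gamma$. Taking $m=\gamma$ and $\rho$ large shows that $\Phi\to v_t(\gamma)-\gamma$ as $c\to\infty$. Part 4 follows. □

For $c=0$ set $\gamma^*=\Phi=0$. For $c=\infty$ set $\gamma^*=\gamma$ and $\Phi(t)=v_t(\gamma(t))-\gamma(t)$. In all cases put
$$\bar G^*(t)=\exp\Big(-\int_0^t\gamma^*(s)\,ds\Big),\qquad 0\le t\le\tau. \tag{6}$$

## 4 Bayesian Estimator: Bounds on the Posterior

In this section and in Section 5.1 we assume that $nh/\log n\to c\in[0,\infty]$. All arguments hold equally along a subsequence of sample sizes.

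### 4.1 The Numerator

For discrete $G$ put
$$\tilde N_n(G)=\sum_x\big(n^2G\{x\}\wedge1\big),\qquad s_n=\log n-2\log\log n .$$
Partition the sample space into $(-\infty,0)$, $\{\tau\}$, and $k_n=\lceil n/\sqrt{\log n}\,\rceil$ bins of length $\ell_n=\tau/k_n$ covering $[0,\tau)$. Let $\delta_n=((k_n+2)/n)^{1/6}$, which tends to zero. Define
$$D_n(G)=\sup_\xi\{P_0\xi-\log P_Ge^\xi\},\qquad J_n(G)=D_n(G)+\frac{s_n}{n}\tilde N_n(G).$$
The supremum is over functions $\xi$ that are constant on the cells of the partition and satisfy $|\xi|\le1/\delta_n$. Note that $D_n\ge0$.

**Lemma 4.1** *There are events $\Omega_n$ of probability tending to one such that, for any measurable sets $A_n$ of discrete distributions,*
$$E\Big[1_{\Omega_n}\int_{A_n}L_n\,d\Pi\Big]\le\exp\Big\{-n\inf_{A_n}J_n+o(n)\Big\}.$$

PROOF. Let $\mathbb P_n$ be the empirical measure. The sum over cells of $|\mathbb P_n(C)-P_0(C)|$ has mean at most $\delta_n^3$. Let $\Omega_n$ be the event that it is at most $\delta_n^2$. On $\Omega_n$ we have $\mathbb P_n\xi\ge P_0\xi-\delta_n$ for each admissible $\xi$. By Chernoff's inequality,
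$$E[1_{\Omega_n}L_n(G)]\le P_G^n(\Omega_n)\le e^{-nD_n(G)+n\delta_n}.$$

It remains to show that $\int e^{s_n\tilde N_n}d\Pi\le e^{o(n)}$. Let $p>0$ be the probability that the gamma measure has total mass at least one. This event is independent of $G$, and on it the gamma jumps are at least as large as the atoms of $G$. Using $e^{su}-1\le ue^s$ for $0\le u\le1$, we obtain
$$p\int e^{s_n\tilde N_n}d\Pi\le\exp\Big\{M\int_0^\infty\big(e^{s_n(n^2y\wedge1)}-1\big)\frac{e^{-y}}y\,dy\Big\}\le\exp\{Me^{s_n}(2+2\log n)\}.$$
The last exponent is $O(n/\log n)$. □

### 4.2 The Denominator

Put
$$\Delta=\int_0^\tau p_0\log\frac{p_0}{f_0}\,dt+\bar H_0(\tau)\log\bar G_0(\tau),\qquad J^*=\Delta-\int_0^\tau\bar H_0\Phi\,dt .$$
We record an identity. Let $G$ be a distribution on $[0,\infty]$ with $\bar G(\tau-)>0$, and let $\Lambda$ be the measure on $[0,\tau)$ with $\Lambda[0,t]=-\log\bar G(t)$. Let $y_t\ge0$ be random variables with $\int_0^\tau Ey_t\,dt<\infty$. Then
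$$\begin{aligned}&\int_0^\tau p_0\,E\log\frac{p_0}{\bar F_0\bar G\,(\lambda+y_t)}\,dt+\bar H_0(\tau)\log\frac{\bar G_0(\tau)}{\bar G(\tau-)}\\ &\qquad=\Delta+\int_{[0,\tau)}\bar H_0\,d\Lambda-\int_0^\tau\bar H_0\,Ev_t(y_t)\,dt .\end{aligned} \tag{7}$$
Indeed $\bar F_0(\lambda+y)=f_0(1+y/\lambda)$, and Fubini's theorem gives
$$\int_0^\tau p_0(t)\Lambda[0,t]\,dt+\bar H_0(\tau)\Lambda[0,\tau)=\int_{[0,\tau)}\bar H_0\,d\Lambda.$$

**Lemma 4.2** *For every $\eta>0$, with probability tending to one, $\int L_n\,d\Pi\ge e^{-n(J^*+\eta)}$.*

PROOF. Choose step functions $\rho,m$ on $[0,\tau]$, both zero or both positive on each step, such that
$$\int_0^\tau\bar H_0(t)\Psi_t(\rho(t),m(t))\,dt>\int_0^\tau\bar H_0\Phi\,dt-\frac\eta2. \tag{8}$$
For $0<c<\infty$ this is possible by continuity. For $c=\infty$, take $m$ close to $\gamma$ and $\rho$ large. For $c=0$, take $\rho=m=0$. In the last two cases $\rho/c$ is read as zero.

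Let $G^\circ$ have hazard rate $m$ on $[0,\tau]$ and its remaining mass at infinity. Divide each step on which $\rho>0$, starting from its left end, into intervals $[x_j,x_j+h/\rho)$, and discard the incomplete one. There are at most $h^{-1}\int\rho$ intervals. Their $G^\circ$-masses $w_j$ are uniformly of exact order $h$.

Put $\kappa_n=1/\log n$. Let $B_n$ be the set of discrete $G$ such that
$$(1-\kappa_n)w_j\le G[x_j,x_j+\kappa_nh)\le w_j\quad\text{for every }j,$$
and at least a fraction $1-\kappa_n$ of the remaining mass lies in $(\tau+1,\infty)$. Below, $C$ denotes constants independent of $n$.

*Prior mass.* The numbers $\alpha_j=\alpha[x_j,x_j+\kappa_nh)$ are of exact order $\kappa_nh$. On the prescribed box the remaining mass is at least $\bar G^\circ(\tau)>0$. So the Dirichlet density there is at least $C^{-1}\prod_j\alpha_ju_j^{\alpha_j-1}$. For large $n$ the $j$th factor integrates to at least $\alpha_j\kappa_n/2$. The condition on the remaining mass concerns an independent beta variable, and has probability at least $C^{-1}\kappa_n^M$. When $c>0$ we have $h\ge1/n$ eventually, and when $c=0$ there are no intervals. Hence
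$$-\frac1n\log\Pi(B_n)\le\int_0^\tau\frac{\rho}{c}\,dt+o(1). \tag{9}$$

*Likelihood.* Take any sequence $G_n\in B_n$. Then $G_n\to G^\circ$ uniformly on $[0,\tau+1]$, and $P_{G_n}\{\tau\}\to\bar F_0(\tau)\bar G^\circ(\tau)$. Moving mass a distance at most $\kappa_nh$ changes its convolution with $K_h$ by $O(\kappa_n)$ in $L^1$. Also $w_j=(1+o(1))\,m\bar G^\circ(x_j)h/\rho$ uniformly. Thus, on a step with left end $b$,
$$q_{G_n}(t)-\bar F_0(t)\bar G^\circ(t)\big[\lambda(t)+m\Theta_\rho(\rho(t-b)/h)\big]\to0\quad\text{in }L^1, \tag{10}$$
where the term $m\Theta_\rho$ is absent if $\rho=0$. Moreover $q_{G_0}\to p_0$ in $L^1[0,\tau]$, $P_0(-\infty,0)\to0$ and $P_0\{\tau\}\to\bar H_0(\tau)$.

Let $r_G$ be the likelihood ratio for one reading. We claim that $r_G\ge C^{-1}$ for $G\in B_n$. This is clear at $\tau$. For $w<\tau$,
$$q_G(w)\ge C^{-1}\int_0^{\tau+1}K_h(w-x)\,dx .$$
For small $h$, unimodality makes $K_h(w-x)$ nonincreasing in $x\ge\tau+\frac12$. So lifetimes beyond $\tau+1$ contribute at most $2\int_{\tau+1/2}^{\tau+1}K_h(w-x)\,dx$ to $q_{G_0}(w)$. Since $p_0$ is bounded on $[0,\tau+1]$, the claim follows.

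As $P_0r_G\le1$, the claim gives $\sup_{B_n}P_0\log^2r_G\le C$. By (10), periodic averaging and uniform integrability, $-P_0\log r_{G_n}$ converges to the left side of (7) with $G=G^\circ$ and $y_t=m\Theta_\rho(U)$. The sequence was arbitrary, so the convergence is uniform over $B_n$. By (7) and (8), the limit plus $\int\rho/c$ is less than $J^*+\eta/2$.

We finish as in Lemma 8.1 of Ghosal, Ghosh and van der Vaart (2000). Jensen's inequality gives
$$\log\int L_n\,d\Pi\ge\log\Pi(B_n)+\sum_{i\le n}\int\log r_G(W_i)\,\Pi(dG\mid B_n).$$
The summands are independent with bounded variance. Chebyshev's inequality and (9) complete the proof. □

## 5 Bayesian Estimator: The Limit

### 5.1 Near Minimizers

Let $N_n(G)$ be the number of atoms of $G$ with mass at least $n^{-2}$. Let $T$ be uniform on $[0,\tau]$. For fixed $G$, let $\mathcal Q_n(G)$ be the law of the pair
$$\big(T,\ h^{-1}G(T+h\,\cdot)\big),$$
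which describes $G$ magnified around a random age. For $0<c<\infty$, let $\mathcal Q^*$ be the law of $(T,\zeta)$, where given $T=t$,
$$\zeta\sim\mathcal L\big(\rho^*(t),\ \gamma^*(t)\bar G^*(t)\big).$$
The device of magnifying around a random point comes from multiscale variational problems; see Alberti and Müller (2001) and Leblé and Serfaty (2017).

**Lemma 5.1** *Let $G_n$ be discrete distributions with $\limsup J_n(G_n)\le J^*$. Then $G_n(t)\to G^*(t)$ for all $t<\tau$. If $0<c<\infty$, then also $hN_n(G_n)\to\int_0^\tau\rho^*$ and $\mathcal Q_n(G_n)\to\mathcal Q^*$ weakly.*

PROOF. We may pass to subsequences freely. Assume that $G_n\to G$ weakly on $[0,\infty]$ and that $hN_n(G_n)\to a\in[0,\infty]$. Since $D_n\ge0$,
$$N_n(G_n)\le\tilde N_n(G_n)=O(n/\log n).$$
Thus $a<\infty$ if $c<\infty$, and $a=0$ if $c=0$. Let $G_n'$ be the part of $G_n$ carried by its atoms of mass at least $n^{-2}$. The rest has mass at most $n^{-2}\tilde N_n(G_n)\to0$.

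*Step 1: the local limit.* Put $\zeta_n=h^{-1}G_n'(T+h\,\cdot)$. For measurable $g\ge0$,
$$E\int g\,d\zeta_n\le\frac1\tau\int g\,dx. \tag{11}$$
The sequence is therefore tight, and we may assume that $(T,\zeta_n)\Rightarrow(T,\zeta)$. Shifting $\zeta_n$ by $u$ amounts to shifting $T$ by $hu$, which tends to zero. So for almost every $t$ the conditional law of $\zeta$ given $T=t$ is stationary. Denote its type by $(\rho(t),\tilde m(t))$.

Both the mass and the number of support points in $(0,1)$ are lower semicontinuous in the vague topology. For nonnegative $\varphi\in C_c(0,\tau)$ we have $\tau E[\varphi(T)\zeta_n(0,1)]\to\int\varphi\,dG$. The mean number of atoms of $\zeta_n$ in $(0,1)$ is at most $hN_n(G_n)/\tau$. Hence
$$\tilde m(t)\,dt\le dG\ \text{ on }(0,\tau),\qquad\int_0^\tau\rho\,dt\le a. \tag{12}$$
In particular $\zeta=0$ when $c=0$. Using (11) to approximate $K$ in $L^1$ by continuous functions of compact support, we also get
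$$\big(T,\ (K_h*G_n')(T)\big)=(T,y(\zeta_n))\Rightarrow(T,y(\zeta)).$$

*Step 2: averaging over bins.* Let $\bar q_n$ be obtained by averaging $q_{G_n}$ over each bin. We claim that
$$(T,\bar q_n(T))\Rightarrow\big(T,\ f_0(T)\bar G(T)+\bar F_0(T)y(\zeta)\big). \tag{13}$$
Put $g_n=\bar F_0\cdot(K_h*G_n')$. Then $q_{G_n}-f_0\bar G-g_n\to0$ in $L^1[0,\tau]$. Averaging over bins is an $L^1$ contraction that converges to the identity on each fixed function. So only $g_n$ needs attention.

If $c>0$, then $g_n$ has variation $O(1/h)$. Averaging changes it by $O(\ell_n/h)\to0$ in $L^1$, and (13) follows from Step 1.

If $c=0$, choose $d_n$ with $h\vee\ell_n=o(d_n)$ and $d_n=o(\log n/n)$. The bins within $d_n$ of an atom of $G_n'$ have total length $o(1)$. The integral of $g_n$ over the other bins is at most $P(|\varepsilon|\ge d_n/h)\to0$. So the averaged $g_n$ tends to zero in measure, and (13) holds again.

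*Step 3: a lower bound for $D_n$.* Fix $\eta\in(0,1)$. On a cell $C$, with $r=P_{G_n}(C)/P_0(C)$, put
$$\xi=\log\Big(\eta+\frac1{r+\eta}\Big),$$
taking $\xi=\log\eta$ if $P_0(C)=0$. This is a bounded, continuous, decreasing function of $r$, and it is at least $-\log(r+\eta)$. It is admissible for large $n$, and $P_{G_n}e^\xi\le1+\eta$.

By the portmanteau theorem, $\limsup P_{G_n}\{\tau\}\le\bar F_0(\tau)\bar G(\tau-)$. Together with (13) and $q_{G_0}\to p_0$, this gives
$$\begin{aligned}\liminf D_n(G_n)\ge{}&-\int_0^\tau p_0\,E\Big[\log\Big(\eta+\frac{f_0\bar G+\bar F_0\,y(\zeta)}{p_0}\Big)\,\Big|\,T=t\Big]dt\\&-\bar H_0(\tau)\log\Big(\eta+\frac{\bar G(\tau-)}{\bar G_0(\tau)}\Big)-\eta .\end{aligned}$$
Since $Ey(\zeta)<\infty$, we may let $\eta\downarrow0$ by monotone convergence. The left side is finite, so $\bar G(\tau-)>0$.

Let $\zeta^t$ have the conditional law of $\zeta/\bar G(t)$ given $T=t$. The bound just obtained is the left side of (7) with $y_t=y(\zeta^t)$. The type of $\zeta^t$ is $(\rho(t),m(t))$, where $m=\tilde m/\bar G$. By (12), $m\le G'/\bar G=\Lambda'$ almost everywhere, so $m\,dt\le d\Lambda$.

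*Step 4: equality.* Let $0<c<\infty$. Then $s_nN_n(G_n)/n\to a/c$, and (7) gives
$$\begin{aligned}\liminf J_n(G_n)-J^*\ge{}&\int_{[0,\tau)}\bar H_0\,(d\Lambda-m\,dt)+\frac1c\Big(a-\int_0^\tau\rho\,dt\Big)\\&+\int_0^\tau\bar H_0\Big[\Phi-Ev_t(y(\zeta^t))+m+\frac{\rho}{c\bar H_0}\Big]dt .\end{aligned} \tag{14}$$
The three terms are nonnegative, by Step 3, (12) and Theorem 3.2. Hence all of them vanish. It follows that $\zeta^t\sim\mathcal L(\rho^*(t),\gamma^*(t))$ for almost every $t$, that $d\Lambda=\gamma^*dt$, and that $a=\int\rho^*$. Replacing $G_n'$ by $G_n$ changes $\zeta_n$ on a bounded set by an amount of mean $o(1)$. All three assertions follow.

For $c=0$ or $c=\infty$, inequality (14) holds with the terms containing $c$ omitted. If $c=0$, then $\zeta^t=0$, and (14) forces $\Lambda=0$. If $c=\infty$, Jensen's inequality gives
$$Ev_t(y(\zeta^t))-m\le v_t(m)-m\le\Phi,$$
with equality throughout only if $m=\gamma$. So (14) forces $d\Lambda=\gamma\,dt$. □

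### 5.2 Consistency and Inconsistency

**Theorem 5.1** *Under the standing assumptions of Section 2.1, suppose that $nh_n/\log n\to c\in[0,\infty]$, and let $G^*$ be given by (6).*

1. *For every $t<\tau$ and $\eta>0$,*
$$\Pi_n\big(|G(t)-G^*(t)|>\eta\big)\to0\quad\text{in probability}.$$
*In particular, the posterior mean of $\bar G(t)$ tends in probability to $\bar G^*(t)$.*
2. *If $0<c<\infty$, then for every $\eta>0$ and every weakly open set $\mathcal U$ containing $\mathcal Q^*$,*
$$\Pi_n\Big(\mathcal Q_n(G)\in\mathcal U,\ \Big|h_nN_n(G)-\int_0^\tau\rho^*\,dt\Big|<\eta\Big)\to1\quad\text{in probability}.$$

PROOF. Let $A_n$ be the set of discrete distributions whose posterior probability is claimed to vanish. Then $\liminf_n\inf_{A_n}J_n>J^*$. Otherwise we could choose $G_n\in A_n$ along a subsequence with $\limsup J_n(G_n)\le J^*$, contrary to Lemma 5.1.

So for some $\beta>0$ we have $\inf_{A_n}J_n\ge J^*+3\beta$ for all large $n$. By Lemma 4.1 and Markov's inequality, $\int_{A_n}L_n\,d\Pi\le e^{-n(J^*+2\beta)}$ with probability tending to one. Lemma 4.2 now gives $\Pi_n(A_n)\le e^{-n\beta}$ with probability tending to one. □

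**Corollary 5.1** *Under the same standing assumptions, the posterior is consistent if and only if $nh_n/\log n\to\infty$. If this condition fails, the posterior mean of $\bar G(t)$ is inconsistent at every $t\in(0,\tau)$.*

PROOF. Sufficiency is the case $c=\infty$. If the condition fails, then $nh_n/\log n$ has a finite limit along some subsequence. For this limit $\gamma^*<\gamma$ on $[0,\tau]$, by Theorem 3.2 if it is positive and by definition if it is zero. Hence $\bar G^*(t)>\bar G_0(t)$ for all $t\in(0,\tau)$. □

**Remark 5.1** The limit does not depend on $\alpha$. For finite $c$ the ratio $\bar G^*/\bar G_0$ is strictly increasing, so on the period of study the truth is uniformly stochastically smaller than the limit. The unknown risk is missed entirely at exactly those ages where $c\bar H_0(t)I(t)\le1$.

### 5.3 Discussion and Heuristics

Formula (4) has a simple informal reading. The prior charges about $\log n$ units of log-probability for each atom large enough to affect the fit. An isolated atom near age $t$, with the best weight, raises the log-likelihood by about $nh\bar H_0(t)I(t)$. No atoms appear until this gain exceeds the charge. When it does, the atoms are still a distance of order $h$ apart, so the fitted hazard rate has a ripple that the data do not have. The posterior reduces the ripple by attributing too few failures to the unknown cause.

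This also refines the explanation by ties. When $1/n\ll h\ll\log n/n$, a typical uncensored reading has a diverging number of others within one error scale of it. Near-ties are thus abundant, and yet the estimator collapses completely.

**Remark 5.2 (Exponential delays)** Suppose that failures are detected after an exponential delay, so that $K(x)=e^{-x}$ for $x>0$. Put $u_t(y)=v_t(y)-y$. Over one period, $m\Theta_\rho$ decays exponentially from a value $B$ to a value $A$, where $\rho=1/\log(B/A)$ and $m=\rho(B-A)$. A change of variables gives
$$I(t)=\int_0^\infty u_t(y)_+\frac{dy}y,\qquad \Psi_t-\Phi=\rho\Big[\int_A^B(u_t(y)-\Phi)\frac{dy}y-\frac1{c\bar H_0(t)}\Big].$$
Above the threshold, $\Phi(t)$ is therefore the solution of
$$\int_0^\infty(u_t(y)-\Phi)_+\frac{dy}y=\frac1{c\bar H_0(t)}.$$
If $A<B$ are the two roots of $u_t=\Phi(t)$, the atoms have spacing $h\log(B/A)$ and
$$\gamma^*(t)=\frac{B-A}{\log B-\log A}.$$
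The optimal pattern is that of the $(s,S)$ rule of inventory theory.

**Remark 5.3 (Uniform errors)** Log-concavity of $K$ would not be enough for Corollary 5.1. Let $K$ be uniform on an interval of length one, and put $I(t)=u_t(\gamma(t))$. For $\zeta$ of type $(\rho,m)$ we have $P(y(\zeta)>0)\le\rho\wedge1$, and so
$$Ev_t(y(\zeta))-m=Eu_t(y(\zeta))\le(\rho\wedge1)I(t).$$
Since $\Theta_1=1$, the largest value of the expression in part 2 of Theorem 3.2 is $(I-1/(c\bar H_0))_+$. It is attained by $\mathcal L(1,\gamma)$ or by $\mathcal L(0,0)$. Equality forces $m=\gamma$ when $c\bar H_0I>1$, and $m=0$ when $c\bar H_0I<1$.

Apart from the solution of this local problem, the proof of part 1 of Theorem 5.1 uses only that $K$ is bounded and unimodal. It therefore holds with
$$\gamma^*=\gamma\,1\{c\bar H_0I>1\},$$
provided that $\{t:c\bar H_0(t)I(t)=1\}$ is a null set. For uniform errors, a sufficiently large finite $c$ thus gives consistency.

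## 6 Concluding Remarks

For continuous positive hazard rates and Pólya frequency errors, the inconsistency found by Shyamalkumar (1996) survives measurement error up to the scale $\log n/n$, and no further. At that scale the maximizer of (4) determines both the limit of the Bayes estimator and the local arrangement of the atoms of a posterior draw.

Our results concern convergence in probability on a finite period of study, with a fixed Dirichlet parameter. We have not treated unbounded follow-up, a hyperprior on the total mass, or the coverage of credible sets in the consistent regime.

## References

Alberti, G. and Müller, S. (2001). A new approach to variational problems with multiple scales. *Comm. Pure Appl. Math.* **54**, 761–825.

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Cohn, H. and Kumar, A. (2007). Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.* **20**, 99–148.

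Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* **14**, 1–26.

Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209–230.

Ghosal, S., Ghosh, J.K. and van der Vaart, A.W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500–531.

Ghosal, S. and van der Vaart, A.W. (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. *Ann. Statist.* **35**, 697–723.

Ghosh, J.K., Hjort, N.L., Messan, C. and Ramamoorthi, R.V. (2006). Bayesian bivariate survival estimation. *J. Statist. Plann. Inference* **136**, 2297–2308.

Leblé, T. and Serfaty, S. (2017). Large deviation principle for empirical fields of Log and Riesz gases. *Invent. Math.* **210**, 645–757.

Linero, A.R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

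Mairhuber, J.C., Schoenberg, I.J. and Williamson, R.E. (1959). On variation diminishing transformations on the circle. *Rend. Circ. Mat. Palermo* **8**, 241–270.

Nguyen Thi Thieu Hoa (1987). Best quadrature formulas and methods of reconstructing functions defined by variation diminishing kernels. *Math. USSR-Sb.* **58**, 101–117.

Pruitt, R.C. (1992). An inconsistent Bayes estimator in bivariate survival curve analysis. *Statist. Probab. Lett.* **15**, 177–180.

Rajkowski, Ł. (2019). Analysis of the maximal a posteriori partition in the Gaussian Dirichlet process mixture model. *Bayesian Anal.* **14**, 477–494.

Rojo, J. and Samaniego, F.J. (1991). On nonparametric maximum likelihood estimation of a distribution uniformly stochastically smaller than a standard. *Statist. Probab. Lett.* **11**, 267–271.

Rojo, J. and Samaniego, F.J. (1993). On estimating a survival curve subject to a uniform stochastic ordering constraint. *J. Amer. Statist. Assoc.* **88**, 566–572.

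Schoenberg, I.J. (1951). On Pólya frequency functions. I. *J. Analyse Math.* **1**, 331–374.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10–26.

Shyamalkumar, N.D. (1996). Estimation of a survival function in a sub-class of a uniformly stochastically dominated family. Technical Report 96-20, Department of Statistics, Purdue University.

Zhensykbaev, A.A. (1981). Monosplines of minimal norm and the best quadrature formulae. *Russian Math. Surveys* **36**(4), 121–180.
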